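# A Sharp Trade-off Between Frame Alignment and Local Distances in the Euclidean Embedding of Curved Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the local distances of a closed, non-flat Riemannian manifold of dimension $N\ge2$ can be represented in $\mathbb R^N$, and whether the frame alignment objective of Arabadjis attains this accuracy. The data are graphs of neighborhood radius $h\to0$ on sufficiently fine samples. The least normalized squared error $S$ of the edge lengths, over all embeddings, has order $h^{4/5}\int|\mathrm{Rm}|^{2/5}$. Our main result concerns accurate local frames and samples that become dense within each neighborhood. In this regime the alignment error $J$ can be made much smaller than this optimum, at a price that we determine. With both errors measured in units of the optimum, the least $S$ compatible with a fixed level $J\le j\le1$ has order $j^{-(5N+1)/4}$. Consequently, the global minimizers of the alignment objective miss the optimal distance error by an unbounded factor. The constants in these bounds depend only on $N$. The optimal orders are attained by folded embeddings, which can approximate any strict contraction of the manifold at the cost of a constant factor.

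## 1 Introduction

The purpose of this work is to determine the limits of the embedding method of Arabadjis [1]. That method builds a Euclidean frame in each neighborhood of a distance graph. It then seeks a map whose discrete differential matches the frames up to orthogonal transformations. Its aim is to represent local distances optimally and thereby approximate the global embedding of IsoMap [2].

On curved data some error is unavoidable, and two questions arise. How small can any method make the error of the local distances, in the sense of minimum-distortion embedding [3]? Does minimizing the objective of [1] achieve this error? In the setting of Sct. 2 we answer the first question up to constants. The answer to the second is negative, and we find the exact exponent of the trade-off between the two errors.

The related work falls into four classes.

*Guarantees for flat data*: a) Goldberg and Ritov [4] bound a local Procrustes error, and b) Arias-Castro and coauthors [5, 6] give perturbation and minimax bounds for embeddings. These embedding guarantees assume a manifold isometric to a Euclidean domain.

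*Rigidity results*: a) if reversal of orientation is penalized, a curved body has positive minimal elastic energy [7]; b) on a ball of radius $\ell$ the mean energy has order $|\mathrm{Rm}|^2\ell^4$ [8]; c) the discrete models of [9] retain rigidity by adding a term that penalizes folding; d) for Euclidean bodies with several energy wells, Conti and Schweizer [10] and Jerrard and Lorent [11] show that most distances are preserved when the interfaces are small. Our lower bounds adapt this last idea.

*Folding results*: a) every Riemannian $N$-manifold has a length-preserving map into $\mathbb R^N$ [12]; b) polyhedra have piecewise isometric such maps, by theorems of Zalgaller, Krat and Akopyan (see [13]); c) Brehm [14] extends finite contractions to piecewise isometries; d) folds may refine toward a boundary to meet prescribed values [15]. We need a version with an optimal bound on the area of the folds.

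*Least-squares gradients*: in peridynamics, such gradients are known to overlook certain oscillations, and penalizing the residual is a known remedy [16, 17].

Here the oscillations have a further effect. They make a fold appear thinner than a neighborhood, which lowers the objective, so minimizers are forced to use them. To our knowledge, neither this trade-off nor the optimal distance error on curved data appears in the literature. All the theorems are proved in the appendices.

## 2 Graph-based formulation of the two errors

### 2.1 Samples and local frames

Throughout, $(M,g)$ is a smooth, closed, connected manifold of dimension $N\ge2$ that is not flat. Let $d$ be its distance and $\kappa=|\mathrm{Rm}|$ the norm of its curvature tensor, and put
$$\mathcal K=\int_M\kappa^{2/5}\,d\mathrm{vol}>0 .$$

For each radius $h$ we are given a sample, represented by a measure $\mu$. Two points are neighbors if their distance is at most $h$. The sample is **$\epsilon$-fine** if
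$$\mu=T_\#\mathrm{vol}\quad\text{for a measurable }T:M\to M\text{ with }\ \sup_x d(x,Tx)\le\epsilon h .$$
Examples are $\mu=\mathrm{vol}$, and any finite $\epsilon h$-dense set weighted by its Voronoi volumes. Another is a set of $n$ independent uniform points with equal weights. With high probability it admits a map $T$ of displacement $O((\log n)^{p}n^{-1/N})$, where $p=3/4$ for $N=2$ and $p=1/N$ otherwise [18]. Thus $\epsilon\to0$ as soon as $nh^N/(\log n)^{3/2}\to\infty$.

The frame at $x$ assigns a vector $E_x(y)\in T_xM$ to each neighbor $y$. We assume accurate frames: $|E_x(y)-\exp_x^{-1}y|\le h^2$.

### 2.2 The distance error and the alignment error

For $\varphi\in L^2(\mu;\mathbb R^N)$, the **distance error** is
$$S_h(\varphi)=h^{-N}\iint_{d(x,y)\le h}\left(\frac{|\varphi(x)-\varphi(y)|-d(x,y)}{h}\right)^2d\mu(x)\,d\mu(y).$$

Let $D_h\varphi(x)$ be the linear map $A$ that minimizes
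$$\int_{d(x,y)\le h}|\varphi(y)-\varphi(x)-AE_x(y)|^2\,d\mu(y),$$
and let $O_x$ be the set of linear isometries $T_xM\to\mathbb R^N$. The **alignment error** is
$$J_h(\varphi)=\int\operatorname{dist}^2\big(D_h\varphi(x),O_x\big)\,d\mu(x).$$

This is the graph objective of [1, Sct. 2.3], after minimization over its orthogonal matrices $Q$. Indeed, let $E$ be the frame matrix at a vertex and $Z$ the matrix of the differences $\varphi(y)-\varphi(x)$. That objective weights $Z-EQ$ by the pseudo-inverse $(EE^T)^+$, which gives $\|E^+Z-Q\|^2$. It also weights each vertex by the volume of its neighborhood. For equally weighted samples with $\epsilon\to0$, these volumes are equal up to a factor $1+o(1)$.

## 3 The optimal errors

We write $A_h\asymp B_h$ if the lower and upper limits of $A_h/B_h$, as $h\to0$, lie between two positive constants that depend only on $N$.

### 3.1 The least distance error

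The first theorem applies to every embedding method, and it includes graphs of bounded degree.

**Theorem 1.** *There is $\epsilon_0(N)>0$ such that, for $\epsilon_0$-fine samples,*
$$\inf_\varphi S_h(\varphi)\asymp\mathcal K\,h^{4/5}.$$

### 3.2 The trade-off with the alignment error

**Theorem 2.** *Suppose that the samples are $\epsilon_h$-fine with $\epsilon_h\to0$. For every fixed $\lambda\in(0,1]$,*
$$\inf_\varphi\big(J_h(\varphi)+\lambda S_h(\varphi)\big)\asymp\lambda^{\frac{4}{5(N+1)}}\,\mathcal K\,h^{4/5}.$$

The constants do not depend on $\lambda$. This uniformity gives the trade-off in Sct. 5.

### 3.3 The global shape

**Theorem 3.** *Let $u:M\to\mathbb R^N$ be $(1-\eta)$-Lipschitz, with $0<\eta\le1$. Under the respective assumptions, the upper bounds of Theorems 1 and 2 are attained by maps that converge uniformly to $u$, with constants depending only on $N$ and $\eta$. For Theorem 1 these maps are $(1+o(1))$-Lipschitz.*

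An embedding of optimal order may therefore look like a scaled copy of any Lipschitz image of $M$, or like a single point.

## 4 Construction of the embeddings on distance graphs

This section outlines the construction and explains the exponents.

**Folding.** Approximate $M$ by flat simplices of size $\ell$, with relative error $\kappa\ell^2$. Fold the resulting polyhedron into $\mathbb R^N$. We arrange that only a fraction $O(h/\ell)$ of the neighborhoods meets a fold. The density of $S_h$ is then at most of order $\kappa^2\ell^4+h/\ell$.

**Sharpening.** On a dense flat sample, $D_h\varphi=\nabla(k_h*\varphi)$, where
$$k_h(x)=h^{-N}k(x/h),\qquad k(x)=\frac{N+2}{2|B_1|}\,(1-|x|^2)_+ .$$
The Fourier transform of $k$ is a multiple of $|\omega|^{-N/2-1}\mathsf J_{N/2+1}(|\omega|)$, where $\mathsf J$ is the Bessel function [19, Ch. IV]. Hence
$$|\omega|\,|\hat k(\omega)|\le C|\omega|^{-(N+1)/2}.\tag{1}$$
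A fold appears to $D_h$ with width $h$. Adding an oscillation reduces its apparent width to $t<h$. By (1), the oscillation costs $(h/t)^{N+1}t$ in $S_h$ per unit area of fold.

**Choice of scales.** The density of $J_h+\lambda S_h$ becomes $\kappa^2\ell^4+t/\ell+\lambda(h/t)^{N+1}t/\ell$. The three terms balance at
$$t=\lambda^{1/(N+1)}h,\qquad \ell=(t/\kappa^2)^{1/5},\tag{2}$$
where each equals $\kappa^{2/5}t^{4/5}$. Appendices C and D carry out this construction. Appendices A and B show that no other map does better.

## 5 Evaluation of the alignment objective

**Corollary.** *Assume the setting of Theorem 2, and put $\bar J_h=J_h/(\mathcal Kh^{4/5})$ and $\bar S_h=S_h/(\mathcal Kh^{4/5})$.*

*(a) Let $0<j\le1$. Every family with $\limsup\bar J_h(\varphi_h)\le j$ satisfies*
$$\liminf\bar S_h(\varphi_h)\ge c_N\,j^{-(5N+1)/4}.$$
*Some such family satisfies $\limsup\bar S_h(\varphi_h)\le C_N\,j^{-(5N+1)/4}$.*

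*(b) We have $\inf J_h=o(h^{4/5})$. If $\varphi_h$ minimizes $J_h$ up to $o(h^{4/5})$, then*
$$S_h(\varphi_h)\big/\inf S_h\longrightarrow\infty .$$

*Proof.* Put $a=4/(5N+5)$, and let $c\le1\le C$ be the constants of Theorem 2. If $2j\le c$, choose $\lambda^a=2j/c$. Then $\liminf\bar S_h\ge j/\lambda$, which is a constant times $j^{1-1/a}=j^{-(5N+1)/4}$. For larger $j$ use Theorem 1. For the upper bound choose $\lambda^a=j/C$.

Letting $\lambda\to0$ in Theorem 2 gives the first claim of (b). The second follows from (a) with $j\to0$, together with Theorem 1. ∎

Thus, in this regime, solving the optimization problem of [1] exactly cannot give the optimal order of the distance error. Adding a fixed multiple $\lambda S_h$ to the objective restores that order, by Theorem 2.

These results also qualify [1, Theorem 1], which describes the global minimizers of the continuum objective as unique up to rigid motions. When reflections are allowed pointwise, as in the SVD step of [1], Gromov's maps [12] have zero continuum error. So do their compositions with folds of $\mathbb R^N$, and uniqueness fails. Theorem 3 shows that, among maps of optimal order, this freedom persists on graphs.

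## 6 Limitations and extensions

The results concern closed manifolds, radius graphs, accurate frames and target dimension exactly $N$. Theorem 2 needs neighborhoods of growing cardinality. It therefore does not cover the sparse nearest-neighbor graphs in the experiments of [1].

The Corollary concerns the values of the objective. An iteration that stops at a higher value may have a better distance error. Since $\lambda$ is fixed as $h\to0$, we obtain no rate for the divergence in part (b). Determining that rate, and the optimal constants, remains open.

## Appendix A. The cost of curvature on a small ball

Constants $c,C>0$ depend only on $N$, and in Appendices C and D also on $\eta$. The terms $O(\cdot)$ and $o(\cdot)$, and the meaning of "small $h$", may depend on $M$ and on other fixed parameters. They never depend on the base point or on the map being bounded from below.

We write $B_r$ for the Euclidean ball about the origin. The **strain** of a smooth map $f$ is $s(x)=\operatorname{dist}(\nabla f(x),O_x)$.

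**Lemma 1.** *There are $\theta,c>0$, depending only on $N$, with the following property. Let $\kappa=\kappa(x_0)\ge\kappa_0>0$ and $0<t\le\ell$, with $\ell$ small in terms of $M$ and $\kappa_0$. In normal coordinates at $x_0$, let $f:B_{5\ell}\to\mathbb R^N$ be smooth. If $\{s>\theta\}$ is covered by $n$ closed balls of radius $t$, then*
$$nt^N+\int_{B_{5\ell}}s^2\ \ge\ c\,\ell^N\min\{t/\ell,\ \kappa^2\ell^4\}.$$

*Proof.* Rescale the domain and the target by $1/\ell$. Let $Z$ be the union of the covering balls, now of radius $\tau=t/\ell$. Take $\theta\le1/6$. We may assume $n\tau^{N-1}\le\theta$ and $\|s\|_1\le1$, where the norm is taken over $B_5$. By Cauchy–Schwarz it suffices to prove $\|s\|_1\ge c\kappa\ell^2$.

*Step 1: distances.* Let $q(x,y)$ be $|x\wedge y|^2$ times the sectional curvature at $x_0$ of the plane spanned by $x,y$. It is a polynomial in $x,y$, linear in $\mathrm{Rm}$. The rescaled metric is
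$$g_x(v,v)=|v|^2-\tfrac{\ell^2}3q(x,v)+O(\ell^3|v|^2),$$
and its first derivatives are $O(\ell^2)$. Minimizing geodesics are thus $O(\ell^2)$-close in $C^1$ to segments, relative to their length. Also, $q(\cdot,y-x)$ equals $q(x,y)$ along $[x,y]$. So for $x,y\in B_1$ the segment has length $d(x,y)+O(\ell^3)$, and
$$d(x,y)^2=|x-y|^2-\tfrac{\ell^2}3q(x,y)+O(\ell^3).\tag{3}$$

*Step 2: most distances are preserved.* We claim that, outside a subset of $B_1\times B_1$ of measure $C\theta$,
$$\big||f(x)-f(y)|-d(x,y)\big|\le C\|s\|_1/\theta+O(\ell^3).\tag{4}$$
The mean of $\int_{[x,y]}s$ over all pairs is at most $C\|s\|_1$. Markov's inequality and integration along the segment give the upper bound on $|f(x)-f(y)|$.

For the lower bound take $(x,v)\in B_1\times B_2$. Solve
$$\dot\gamma=\nabla f(\gamma)^{-1}v,\qquad\gamma(0)=x,$$
up to time 1, stopping if $\gamma$ meets $Z$. Outside $Z$, the Euclidean singular values of $\nabla f$ lie in $[1-2\theta,1+2\theta]$. The speed is therefore at most $2(1+3\theta)\le3$, and $\gamma$ stays in $B_4$.

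We have $f(\gamma(\sigma))=f(x)+\sigma v$. For fixed $v$ and $\sigma$, the injective map $x\mapsto\gamma(\sigma)$ thus has Jacobian at least $c$. Hence, for every $H\ge0$,
$$\int_{B_1}\int H(\gamma(\sigma))\,d\sigma\,dx\le C\int_{B_5}H.$$

Apply this to the indicator of the $\tau$-neighborhood of $Z$, whose volume is at most $Cn\tau^N$. A stopped trajectory either starts in this neighborhood or spends time at least $\tau/3$ in it. The stopped pairs $(x,v)$ therefore have measure at most $Cn\tau^{N-1}\le C\theta$. Next take $H=s$. After discarding further measure $C\theta$, we have $\int_0^1s(\gamma)\le\|s\|_1/\theta$. For the remaining pairs, $y=\gamma(1)$ satisfies
$$d(x,y)\le|v|\int_0^1(1+2s(\gamma))\le|f(y)-f(x)|+4\|s\|_1/\theta .$$

The map $(x,v)\mapsto(x,y)$ is injective, because $v=f(y)-f(x)$. Its Jacobian is at least $(1+2\theta)^{-N}$ in absolute value. Its image lies in $\{x\in B_1,\ |y-x|\le2(1+3\theta)\}$. Comparing volumes, the remaining pairs cover this set up to measure $C\theta$. The set contains $B_1\times B_1$, so (4) follows.

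Fix $\theta$ so small that, for $N+2$ independent uniform points of $B_1$, all pairs satisfy (4) with probability at least $3/4$.

*Step 3: these distances are not Euclidean.* For a symmetric array $D=(D_{ij})_{0\le i,j\le N+1}$, consider the Gram form of the Cayley–Menger determinant,
$$F(D)=\det\big[\tfrac12(D_{0i}+D_{0j}-D_{ij})\big]_{i,j=1}^{N+1}.$$
It vanishes on the squared distances of any $N+2$ points of $\mathbb R^N$. Let $P(\xi)$ be its derivative at $(|\xi_i-\xi_j|^2)$ in the direction $(q(\xi_i,\xi_j))$. This is a polynomial in $\xi$, linear in $\mathrm{Rm}$.

Take $\xi=(0,e_1,\dots,e_N,e_1+e_2)$ for any orthonormal basis. The adjugate of the Gram matrix is $ww^T$, with $w=(1,1,0,\dots,0,-1)$. Hence
$$P(\xi)=-\tfrac12\sum_{i,j\ge1}w_iw_j\,q(\xi_i,\xi_j)=q(e_1,e_2).$$
So $P$ is a nonzero polynomial whenever $\mathrm{Rm}\ne0$, and its zero set is then null. By compactness of the unit sphere of curvature tensors, $|P(\xi)|\ge c\kappa$ with probability at least $3/4$.

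Choose points for which both events hold. By (3) and (4),
$$0=\big|F\big(|f(\xi_i)-f(\xi_j)|^2\big)\big|\ge\tfrac{\ell^2}{3}|P(\xi)|-C\|s\|_1-O(\ell^3).$$
Thus $\|s\|_1\ge c\kappa\ell^2$. ∎

## Appendix B. Proof of the lower bounds

### B.1 Local affine fits

We use a standard trilateration estimate; compare [5].

**Lemma 2.** *Let $\xi_0=0$ and $\xi_1,\dots,\xi_N,\xi\in B_2$, with $\|[\xi_1\cdots\xi_N]^{-1}\|\le10$. Let $b_0=0$ and $b_1,\dots,b_N,b\in\mathbb R^N$, and define $A$ by $A\xi_i=b_i$. Suppose that, for all $i,j$,*
$$\big||b_i-b_j|-|\xi_i-\xi_j|\big|\le\alpha\le c,\qquad\big||b-b_i|-|\xi-\xi_i|\big|\le\beta .$$
*Then $\operatorname{dist}(A,O(N))\le C\alpha$ and $|b-A\xi|\le C(\alpha+\beta)$.*

*Proof.* Polarization gives $|A^TA-I|\le C\alpha$. If $\beta\le1$, it also gives $|\langle b-A\xi,b_i\rangle|\le C(\alpha+\beta)$, and the $b_i$ form a well-conditioned basis. If $\beta>1$, use $|b|\le2+\beta$. ∎

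Fix $\kappa_0>0$ and a point $x_0$ with $\kappa=\kappa(x_0)\ge\kappa_0$. Define $t$ and $\ell$ by (2), with $\lambda=1$ for Theorem 1. We work with Euclidean balls in normal coordinates on $B_{7\ell}$. There $g=I+O(\ell^2)$ and $\partial g=O(\ell)$. So on $B(z,8h)$, freezing the metric at $z$ changes distances by at most $h^2$.

Given $\varphi$, let $S(A)$ and $J(A)$ be its two errors with $x$ restricted to $A$. Put
$$r(z)^2=h^2+h^{-N}S(B(z,8h)).$$
By Fubini,
$$\int_{B_{6\ell}}r^2\le C\big(S(B_{7\ell})+h^2\ell^N\big).\tag{5}$$

**Lemma 3.** *If $\epsilon\le\epsilon_0(N)$, there are a smooth map $f^0$ and affine maps $a_z$, for $z\in B_{6\ell}$, such that*
$$h^{-N-2}\int_{B(z,6h)}|\varphi-a_z|^2d\mu+\sup_{B(z,6h)}|\nabla f^0-\nabla a_z|^2+\operatorname{dist}^2(\nabla a_z,O_z)\le Cr(z)^2 .$$

*Proof.* Any two points of $B=B(z,h/3)$ are neighbors. Put $r_z^2=h^2+h^{-N}S(B)$. We first find $a_z$ with
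$$h^{-N-2}\int_B|\varphi-a_z|^2d\mu+\operatorname{dist}^2(\nabla a_z,O_z)\le Cr_z^2 .$$

If $r_z\ge c$, take the constant $\mu$-mean of $\varphi$ on $B$. Otherwise draw $N+1$ anchors independently from $\mu$, one in each ball of radius $ch$ about $z$ and the points $z+he_i/4$. For small $\epsilon_0$, these balls have mass comparable to $h^N$. By Markov's inequality, some choice has mutual distance errors at most $Chr_z$ and root mean square errors at most $Chr_z$ to the points of $B$. Apply Lemma 2, at scale $h$ and in the frozen metric, and integrate over $B$.

If $|z-z'|\le h/4$, the two balls share a ball of radius $h/6$. For small $\epsilon_0$, the $L^2(\mu)$ norm and the Lebesgue $L^2$ norm of an affine map on this ball are comparable. Hence $a_z-a_{z'}$ has size at most $Ch(r_z+r_{z'})$ there, and gradient at most $C(r_z+r_{z'})$. Chaining along a segment gives, for $|z-z'|\le7h$,
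$$h^{-1}\sup_{B(z,8h)}|a_z-a_{z'}|+|\nabla a_z-\nabla a_{z'}|\le Cr(z).$$

Covering $B(z,6h)$ by boundedly many small balls now bounds the integral. Finally set $f^0=\sum\chi_ia_{z_i}$. Here $(\chi_i)$ is a smooth partition of unity of bounded overlap, subordinate to balls $B(z_i,h/3)$, with $|\nabla\chi_i|\le C/h$. Differentiating $f^0-a_z=\sum\chi_i(a_{z_i}-a_z)$ gives the gradient bound. ∎

### B.2 The lower bound of Theorem 1

The strain of $f^0$ satisfies $s(x)\le Cr(z)$ whenever $|x-z|\le h$. Take a maximal $h$-separated subset of $\{s>\theta\}\cap B_{5\ell}$, with $n$ points. The balls of radius $h/2$ about these points are disjoint, and each carries $\int r^2\ge ch^N$. Thus
$$nh^N+\int_{B_{5\ell}}s^2\le C\int_{B_{6\ell}}r^2.$$
Since $h^2=o(h^{4/5})$, Lemma 1 and (5) give
$$S(B_{7\ell})\ge c\,\ell^N\kappa^{2/5}h^{4/5}.\tag{6}$$

By Vitali's lemma, there are disjoint balls of this kind whose fivefold dilates cover $\{\kappa\ge\kappa_0\}$. For small $h$, the curvature on each dilate is at most twice its value at the center. Summing (6) gives
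$$S_h(\varphi)\ge ch^{4/5}\int_{\kappa\ge\kappa_0}\kappa^{2/5}.$$
Choose $\kappa_0$ so that the integral is at least $\mathcal K/2$. ∎

### B.3 The lower bound of Theorem 2

*Step 1: passage to a convolution.* Extend $\varphi$ off the sample by
$$\tilde\varphi=f^0+(\varphi-f^0)\circ T.$$
Fix $z$ and put $\psi=(\varphi-a_z)\circ T$. By Lemma 3, on $B(z,5h)$ we have
$$|\tilde\varphi-a_z-\psi|\le C\epsilon_hh\,r(z),\qquad\|\psi\|_2^2+\|\tilde\varphi-a_z\|_2^2\le Ch^{N+2}r(z)^2.\tag{7}$$

For $x\in B(z,h)$, we claim that
$$\big|D_h\varphi(Tx)-\nabla(k_h*\tilde\varphi)(x)\big|\le o(1)\big(r(z)+|\psi(x)|/h\big)+Ch.\tag{8}$$
On the affine part $a_z$, the second operator returns $\nabla a_z$. The first returns $\nabla a_z$ up to $Ch|\nabla a_z|\le Ch(1+r(z))$.

For the remainder, the normal equations give
$$D_h(\varphi-a_z)(Tx)=\int(\psi(y)-\psi(x))\otimes K_x(y)\,dy,$$
where
$$K_x(y)=\mathbf 1_{d(Tx,Ty)\le h}\,G^{-1}E_{Tx}(Ty)\sqrt{\det g(y)}$$
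and $G$ is the second moment matrix of the frame at $Tx$. The gradient $\nabla(k_h*\psi)(x)$ has the same form, with kernel
$$\mathbf 1_{|y-x|\le h}\,\frac{N+2}{h^2|B_h|}\,(y-x).$$

Since $\epsilon_h\to0$, we have $G=\frac{h^2|B_h|}{N+2}(I+o(1))$. Both kernels are bounded by $Ch^{-N-1}$. They differ by $o(h^{-N-1})$ outside a shell of volume $o(h^N)$. Cauchy–Schwarz and (7) now prove (8).

*Step 2: smoothing at scale $t$.* Choose $\zeta\in C_c^\infty(B_1)$ with integral 1 and vanishing moments of orders $1,\dots,N$. Then
$$|1-\hat\zeta(\omega)|+|\omega|^N|\hat\zeta(\omega)|\le C|\omega|^{(N+1)/2}.$$
Put $f=\zeta_t*k_h*\tilde\varphi$, where $\zeta_t=t^{-N}\zeta(\cdot/t)$. By (1),
$$|\omega|\,|\hat k(h\omega)|\Big(|1-\hat\zeta(t\omega)|+|t\omega|^N|\hat\zeta(t\omega)|\Big)\le\frac Ch\Big(\frac th\Big)^{(N+1)/2}=\frac{C\sqrt\lambda}{h}.$$

Both convolutions reproduce affine maps. Applying Plancherel's theorem to $(\tilde\varphi-a_z)\mathbf 1_{B(z,5h)}$ therefore gives
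$$\int_{B(z,h)}|\nabla f-\nabla(k_h*\tilde\varphi)|^2+t^{2N}|\nabla^{N+1}f|^2\le C\lambda h^Nr(z)^2 .$$

Combine this with (7) and (8), average over $z$, and use (5). For small $h$, the square of the factor $o(1)$ in (8) is below $\lambda$. The strain $s$ of $f$ thus satisfies
$$\int_{B_{5\ell+h}}s^2+t^{2N}|\nabla^{N+1}f|^2\le C\big(J(B_{7\ell})+\lambda S(B_{7\ell})+h^2\ell^N\big).\tag{9}$$

*Step 3: counting balls of large strain.* If $s(x)>\theta$ and $h$ is small, the integrand of (9) has integral at least $ct^N$ over $B(x,t/2)$.

Suppose not. Rescaling the gradients gives matrix fields $F_i$ on $B_{1/2}$ such that $\operatorname{dist}(F_i,O(N))\to0$ and $\nabla^NF_i\to0$ in $L^2$, while $\operatorname{dist}(F_i(0),O(N))\ge\theta/2$. These fields are bounded in $H^N$, so a subsequence converges uniformly. Its limit takes values in $O(N)$, which is a contradiction at the origin.

A maximal $t$-separated subset of $\{s>\theta\}\cap B_{5\ell}$ therefore has $n$ points, with $nt^N$ at most a constant times the left side of (9). Lemma 1 yields
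$$J(B_{7\ell})+\lambda S(B_{7\ell})\ge c\,\ell^N\kappa^{2/5}t^{4/5}.$$
Summing as in B.2 gives $J_h+\lambda S_h\ge c\mathcal Kt^{4/5}$. ∎

## Appendix C. Folding a flat manifold with bounded local complexity

A continuous map from an open convex subset of $\mathbb R^N$ to $\mathbb R^N$ is an **$m$-folding** if, at every point, it agrees with one of $m$ fixed isometries. Two distinct isometries agree only within a hyperplane. Hence at most $m^2$ hyperplanes cut the domain into convex cells, on each of which the map is one isometry. In particular, the map is 1-Lipschitz.

The next lemma is Brehm's theorem [14]. We repeat his argument to record the number of pieces.

**Lemma 4.** *A 1-Lipschitz map into $\mathbb R^N$, defined on $p$ points of a ball in $\mathbb R^N$, extends to a $C_N2^p$-folding of the ball.*

*Proof.* Scale and translate so that the ball is $B_1$ and the values lie in $\bar B_2$. Start on $B_6$ with the $C_N$-folding
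$$F(x)=\big(\operatorname{dist}(x_i,N^{-1/2}\mathbb Z)\big)_{i\le N}.$$
We impose the conditions $a\mapsto b$ one at a time, keeping all values in $\bar B_2$.

Suppose $F(a)\ne b$, and let $V=\{x:|F(x)-b|>|x-a|\}\subset B_5$. This open set is star-shaped about $a$. It contains none of the points already treated.

Each $y\in\partial V$ is a limit of points of $V$ at which $F$ equals one fixed isometry $\iota$. Then $\iota^{-1}b\ne a$, and $y$ lies on the mirror of the reflection $\sigma_\iota$ exchanging these two points. None of these finitely many mirrors contains $a$. As $V$ and $\bar V$ are star-shaped, each ray from $a$ meets $\partial V$ in an interval, and hence in one point. So $\partial V$ is a continuous radial graph.

Redefine $F$ on each segment $[a,y]$ to be affine, with end values $b$ and $F(y)$. The new map is continuous and equals $\iota\sigma_\iota$ on that segment. The number of isometries at most doubles. ∎

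**Lemma 5.** *Let $Y$ be a flat $N$-manifold, possibly incomplete. Let $\rho:Y\to(0,\infty)$ be $\frac1{200}$-Lipschitz, with each $B(y,20\rho(y))$ isometric to a Euclidean ball of that radius centered at $y$. Let $u:Y\to\mathbb R^N$ be $(1-\eta)$-Lipschitz. Then there are a map $f:Y\to\mathbb R^N$ and balls $B_i=B(y_i,\rho_i)$, with $\rho_i=\rho(y_i)$, such that:*

- *the $B_i$ cover $Y$, and the $\frac13B_i$ are disjoint;*
- *$|f-u|\le\rho$;*
- *$f$ is an $m$-folding on each $2B_i$, with $m=m(N,\eta)$.*

*Proof.* Take a maximal family with the $\frac13B_i$ disjoint. Then the $B_i$ cover $Y$. If $5B_i$ meets $5B_j$, then $0.9\le\rho_j/\rho_i\le1.1$ and $5B_j\subset20B_i$. By volume comparison, we can color the indices with $n=n(N)$ colors so that balls $5B_i$ of equal color are disjoint. Put
$$R_k=3-\frac kn,\qquad\alpha_n=\frac1{2n},\qquad\alpha_k=\frac{\eta\,\alpha_{k+1}}{12\sqrt N}.$$

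We construct $f_k$ on the union of the balls $R_kB_j$ of color at most $k$. On each of these balls it will be an $m_k$-folding with $|f_k-u|\le\alpha_k\rho_j$. The case $k=0$ is empty.

Let $i$ have color $k+1$, and rescale so that $\rho_i=1$. Let $A$ be the part of $3B_i$ covered by the balls $R_{k+1}B_j$ of earlier colors. Put $\tau=\alpha_{k+1}/3$. Every point of $A$ is the center of a ball of radius $3\tau$ contained in one of the earlier balls $R_kB_j$.

Take a grid of cubes of diameter $\tau$, and let $A'$ be the union of the closed cubes meeting $A$. Cut these cubes into cells on which $f_k$ is an isometry. Prescribe the value $f_k$ at the vertices of the cells. Prescribe the value $u$ at the grid vertices in $4B_i\setminus A'$. The number of prescribed points is bounded in terms of $N,\eta,k$, and all values are within $2\alpha_k$ of $u$.

These data are 1-Lipschitz. For points at distance at least $\tau/\sqrt N$, this follows from $4\alpha_k=\eta\tau/\sqrt N$. Two distinct closer points both belong to $A'$. They then lie in one of the above balls of radius $3\tau$, where $f_k$ is 1-Lipschitz.

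Extend the data by Lemma 4 to a folding $F$ of $4B_i$. A point of a convex polytope cannot be moved without increasing its distance to some vertex. Hence $F=f_k$ on every cell, and so on $A$. Moreover,
$$|F-u|\le2\alpha_k+2\tau\le\alpha_{k+1}\quad\text{on }3B_i.$$

Define $f_{k+1}$ to be $F$ on $R_{k+1}B_i$, and $f_k$ on the earlier balls $R_{k+1}B_j$. Balls of color $k+1$ do not interact, so this completes the induction. Take $f=f_n$. ∎

## Appendix D. Proof of the upper bounds and of Theorem 3

Fix $u$ as in Theorem 3. The choice $u=0$ gives the upper bounds of Theorems 1 and 2. Let $t$ be as in (2), with $\lambda=1$ for Theorem 1.

### D.1 A piecewise flat approximation

The following is an explicit form of the classical piecewise flat approximation; compare [20].

Partition $M$, up to a null set, into the open $N$-simplices $U$ of a smooth triangulation of small fixed mesh $\Delta$. Choose $x_U\in U$ and put $\kappa_U=\kappa(x_U)+\sqrt\Delta$. For small $\Delta$,
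$$\sum_U\kappa_U^{2/5}\operatorname{vol}U\le2\mathcal K.\tag{10}$$
In normal coordinates at $x_U$ we also have, on $B_{3\Delta}$,
$$|g-I|\le\tfrac1{10},\qquad|\partial^2g|+|\partial g|^2\le C\kappa_U.$$
Fix $U$, and set $\ell=(t/\kappa_U^2)^{1/5}$ and $\delta=\kappa_U\ell^2$. Then $\delta^2=t/\ell$.

Triangulate the coordinate space by the standard subdivision of the cubes of side $\ell$. Consider a simplex with vertices $p_i$ and barycentric coordinates $\beta_i$. Let $\Gamma_{ij}$ be the Christoffel bilinear map at the midpoint of $[p_i,p_j]$, and put
$$\Phi(x)=x+\tfrac12\sum_{i<j}\beta_i\beta_j\,\Gamma_{ij}(p_i-p_j,p_i-p_j).$$
These definitions agree on common faces. On each simplex,
$$|\Phi-x|\le C\sqrt{\kappa_U}\,\ell^2,\qquad|\nabla\Phi-I|\le C\sqrt{\kappa_U}\,\ell,\qquad|\nabla^2\Phi+\Gamma|\le C\kappa_U\ell .$$
So, for small $h$, $\Phi$ is a bi-Lipschitz map of $B_{2\Delta}$ onto a neighborhood of $\bar U$.

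Differentiate $\Phi^*g$. The leading terms cancel by the identity $\partial_kg_{ab}=g_{cb}\Gamma^c_{ka}+g_{ac}\Gamma^c_{kb}$, and we get $|\partial(\Phi^*g)|\le C\kappa_U\ell$. Give each simplex the constant metric $\bar g$ whose edge lengths are their $\Phi^*g$-lengths. Then
$$|\bar g-\Phi^*g|\le C\delta,\tag{11}$$
and adjacent simplices induce the same metric on their common facet.

Let $\Sigma$ be the $(N-2)$-skeleton. Then $Y=\Phi^{-1}(U)\setminus\Sigma$ is flat for $\bar g$. Put $\rho(y)=c\operatorname{dist}(y,\mathbb R^N\setminus Y)$, measured in coordinates. In this periodic triangulation, the distances from $y$ to two distinct facets sum to at least a fixed multiple of $\operatorname{dist}(y,\Sigma)$. For small $c$, the ball $B(y,20\rho(y))$ therefore meets at most one facet, and it unfolds to a Euclidean ball.

Since $\Sigma$ has codimension two, integration over each simplex and near $\partial U$ gives
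$$I_1:=\int_Y\min\{1,h/\rho\}\le C\frac h\ell\operatorname{vol}U+O\Big(h\log\frac1h\Big),\tag{12}$$
$$I_2:=\int_Y\min\{1,h/\rho\}^2=O\Big(\frac{h^2}{\ell^2}\log\frac1h+h\Big)=o(h^{4/5}).\tag{13}$$

### D.2 The folded embedding

By (11), $u\circ\Phi$ is $(1-\eta/2)$-Lipschitz on $Y$ for small $h$. Apply Lemma 5 to it, obtaining $f$. Set $\varphi^0=f\circ\Phi^{-1}$ on each $\Phi(Y)$, and $\varphi^0=u$ on the rest of $M$.

Since $|f-u\circ\Phi|\le\rho\le C\ell$, the map $\varphi^0$ is continuous and converges uniformly to $u$. It is $(1+o(1))$-Lipschitz. To see this, split a minimizing geodesic at its first and last points outside the sets $\Phi(Y)$.

Call $y\in Y$ **$R$-simple** if $B(y,R)$ is a Euclidean ball on which
$$f=\text{affine}+\sum_jb_j|\xi_j|.\tag{14}$$
Here the $\xi_j$ are signed distances to at most $m^2$ distinct hyperplanes meeting the ball, and the vectors $b_j$ satisfy $0<|b_j|\le1$. The jumps of $\nabla f$ determine these terms. Call $y$ **$R$-plain** if the sum is empty, so that $f$ is an isometry on the ball.

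Suppose $y\in B_i$ and $\rho_i\ge R$, and consider the hyperplanes of the folding $f|_{2B_i}$. If $B(y,R)$ misses them, then $y$ is plain. If it misses their pairwise intersections, then $y$ is simple. Summing over the $B_i$ gives
$$\operatorname{vol}\{\text{not }R\text{-plain}\}\le C\int_Y\min\{1,R/\rho\},\qquad\operatorname{vol}\{\text{not }R\text{-simple}\}\le C\int_Y\min\{1,R/\rho\}^2.\tag{15}$$

We write integrals over $x\sim\mu$ as integrals over $z\sim\mathrm{vol}$, with $x=Tz$ and $z=\Phi(y)$. The neighborhood of $Tz$ lies in $B(z,2h)$ and has mass at most $Ch^N$.

If $y$ is $3h$-plain, then (11) shows that $\varphi^0$ changes distances in the convex ball $B(z,2h)$ by a factor $1\pm C\delta$. Elsewhere the relative error is at most 1. By (12) and (15), the contribution of $U$ to $S_h(\varphi^0)$ is at most
$$C\big(\delta^2+h/\ell\big)\operatorname{vol}U+o(h^{4/5}).\tag{16}$$
For $t=h$, summing with (10) proves the upper bound of Theorem 1 and the corresponding part of Theorem 3.

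### D.3 The profile of a sharpened fold

Let $\bar k$ be the one-dimensional marginal of $k$. Its Fourier transform is the radial profile of $\hat k$, which we also denote by $\hat k$.

**Lemma 6.** *For $0<\lambda\le1$ there is an even $w\in C_c^\infty(\mathbb R)$ such that $e=\bar k*(\operatorname{sgn}+w')-\operatorname{sgn}$ satisfies*
$$\|e\|_2^2+\lambda\|w\|_2^2\le C\lambda^{1/(N+1)}.$$

*Proof.* Put $G=\operatorname{sgn}-\bar k*\operatorname{sgn}$. Then
$$|\hat G(\omega)|=\frac{2|1-\hat k(\omega)|}{|\omega|}\le C\min\{|\omega|,|\omega|^{-1}\}.$$
Minimizing at each frequency gives a real, even minimizer in $L^2$. The minimum is
$$\frac1{2\pi}\int|\hat G(\omega)|^2\frac{\lambda}{\lambda+\omega^2\hat k(\omega)^2}\,d\omega .$$

On $|\omega|\le1$ we have $\hat k\ge1/2$, so this range contributes at most $C\lambda$.

The positive zeros of $\mathsf J_{N/2+1}$ are simple. Also, $\sqrt\omega\,\mathsf J_{N/2+1}(\omega)$ is asymptotic in $C^1$ to a nonzero multiple of a shifted cosine. The set $\mathcal Z$ of these zeros is therefore uniformly separated, and
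$$|\omega\hat k(\omega)|\ge c\,\omega^{-(N+1)/2}\operatorname{dist}(\omega,\mathcal Z)\qquad(\omega\ge1).$$
Hence $[i,i+1]$ contributes at most $Ci^{-2}\min\{1,\sqrt\lambda\,i^{(N+1)/2}\}$. Split the sum at $i=\lambda^{-1/(N+1)}$. Since $(N+1)/2>1$, both parts are at most $C\lambda^{1/(N+1)}$.

The minimized expression is continuous on $L^2$. We may therefore approximate the minimizer by an even test function. ∎

### D.4 The sharpened embedding

Now assume $\epsilon_h\to0$. Let $w$ be supported in $(-W,W)$, and put $R=(W+3)h$. At $Wh$-simple points define
$$v(y)=h\sum_jb_j\,w\big(\xi_j(y)/h\big),$$
and put $v=0$ elsewhere. Set $\varphi=\varphi^0+v\circ\Phi^{-1}$ on each $\Phi(Y)$, and $\varphi=u$ on the rest of $M$. As $v=O(h)$, these maps still converge uniformly to $u$.

If $y$ is $R$-simple, the formula for $v$ holds with the same terms throughout $B(y,3h)$. We estimate
$$H(z)=\operatorname{dist}^2\big(D_h\varphi(Tz),O_{Tz}\big)+\lambda h^{-2}|(\varphi-\varphi^0)(Tz)|^2,\qquad z=\Phi(y),$$
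in three cases.

*The point $y$ is $R$-plain.* Then $v=0$ on the neighborhood. By (11) and Lemma 2, $\varphi\circ\exp_{Tz}$ is within $C\delta h$ of an isometry on the ball of radius $h$. The frame error is $h^2=o(\delta h)$. Hence $H\le C\delta^2$.

*The point $y$ is not $R$-simple.* Then $H=O(1)$, because $\varphi^0$ is 2-Lipschitz and $v=O(h)$. By (13) and (15), these points contribute $o(h^{4/5})$. The same holds for all points of the balls $B_i$ with $\rho_i<R$.

*The point $y$ is $R$-simple but not $R$-plain.* In the flat coordinates, (14) gives, for almost every such $y$,
$$\nabla\big(k_h*(f+v)\big)(y)=\nabla f(y)+\sum_je\big(\xi_j(y)/h\big)\,b_j\otimes\nabla\xi_j ,$$
and $\nabla f(y)$ is orthogonal.

The Lipschitz constant of $f+v$ on $B(y,3h)$ is bounded independently of $h$. By (11) and Lemma 2, the flat coordinates agree with normal coordinates at $z$, up to a rigid motion and an error $o(h)$. The map $T$ moves points by $o(h)$. The kernel comparison in B.3 therefore shows that $D_h\varphi(Tz)$ agrees with the displayed gradient, up to a linear isometry and an error $o(1)$. Consequently,
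$$H(z)\le C\sum_j\big(e^2+\lambda w^2\big)\big(\xi_j(y)/h\big)+o(1).$$

These points have volume $O(h^{4/5})$ by (12) and (15), so the term $o(1)$ contributes $o(h^{4/5})$. In a ball $B_i$ with $\rho_i\ge R$, the sum involves at most $m^2$ fixed hyperplanes. By Lemma 6, each contributes at most $C\lambda^{1/(N+1)}h\rho_i^{N-1}$. Summing over $i$ gives at most $C\lambda^{1/(N+1)}I_1$.

The three cases and (12) yield
$$\int_UH\le C\big(\delta^2+t/\ell\big)\operatorname{vol}U+o(h^{4/5}).$$
The triangle inequality gives
$$S_h(\varphi)\le2S_h(\varphi^0)+Ch^{-2}\int|\varphi-\varphi^0|^2d\mu.$$
Using (16), $\lambda h\le t$ and (10), we conclude that
$$J_h(\varphi)+\lambda S_h(\varphi)\le C\,t^{4/5}\sum_U\kappa_U^{2/5}\operatorname{vol}U+o(h^{4/5})\le C\lambda^{\frac4{5(N+1)}}\,\mathcal K\,h^{4/5}+o(h^{4/5}).$$
This completes the proofs of Theorems 2 and 3. ∎
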